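# A FACTOR-TWO THRESHOLD FOR PARAMETER TRACKING IN NETWORKED POLICY GRADIENT PLAY OVER NEAR-RAMANUJAN GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In networked policy gradient play for Markov potential games, agents track each other's parameters by weighted averaging. We determine how far the weights can improve tracking before they slow down learning. On near-Ramanujan networks with $N$ agents and fixed degree $q+1\ge3$, which include almost all regular networks, the smallest possible mean lag is $(1+o(1))\log_q N$. We consider the worst case over well-conditioned strongly concave potentials and unbiased gradient noise, with regular step sizes such as constant or $1/t$ steps. For each fixed $\beta\in(0,1)$, *every* choice of weights with mean lag at most $(2-\beta)\log_qN$ needs $N^{\Omega(1)}$ iterations to reach and keep a fixed accuracy. The factor two is sharp: a spanning tree has mean lag $(2+o(1))\log_qN$ and needs $O(\log^{3/2}N)$ iterations. The weights with optimal tracking need $N^{1/2+o(1)}$ iterations.

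***Index Terms*—** Markov potential games, distributed algorithms, lower bounds, expander graphs

## 1. INTRODUCTION

In multi-agent reinforcement learning, an agent's policy may depend on parameters that are held by other agents. Aydın and Eksin [1] study such policies in Markov potential games. Their agents estimate each other's parameters over a communication network and take stochastic gradient steps at these estimates. Their analysis first bounds the tracking error by $O(\log t/t)$ and then deduces convergence to stationarity. The protocol allows a separate set of averaging weights for each tracked agent. It is therefore natural to tune the weights for fast tracking, and to expect faster learning in return.

We show that on almost every regular network this plan has a sharp limit. The tracking error is governed by the mean lag of the estimates (Lemma 1). In the worst case over games and noise, and for regular step sizes, weights whose mean lag is within a factor $2-\beta$ of the optimum need polynomially many iterations in the number $N$ of agents. At factor $2+o(1)$, polylogarithmically many suffice (Theorem 1). Optimal tracking costs $N^{1/2+o(1)}$ iterations (Theorem 2). For zero-one weights with short lags, the obstruction persists with exact gradients, as divergence at all but polynomially small constant steps (Theorem 3). The main step shows that short routes in these networks force a lag pattern that amplifies some bounded coupling between agents by a polynomial factor (Lemma 3).

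Later analyses of networked policy gradient play give further convergence guarantees [2, 3], and [4] designs a separate estimation graph for each variable. The closest results concern partially asynchronous optimization [5]. For $N$ blocks, delays at most $D$ and an $L$-Lipschitz gradient, Zhou et al. [6, Thms. 5–6] prove that limit points are stationary for steps below $1/(L(1+2D\sqrt N))$. Lower bounds are known for adversarial schedules in shared memory [7] and for one common delay [8]. Trade-offs between consensus speed and tolerance to delay go back to [9]. Our lower bound differs in that the *designer* chooses the delays, and it holds for every design below the threshold. As a by-product, the factor $\sqrt N$ of [6] is optimal up to $N^{o(1)}$ even for fixed shortest-path delays in a graph of bounded degree.

We borrow several ideas. Relaying over spanning trees is used for decentralized training in [10], and a breadth-first tree is known to have stretch $2+o(1)$ for most pairs when most distances are nearly equal [11]. We use nonbacktracking walks as in [12], and the Schur multiplier norm, known in communication complexity as the $\gamma_2$ norm [13].

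## 2. MARKOV POTENTIAL GAMES

Agents $i\in\mathcal N=\{1,\dots,N\}$ play a Markov game with discount factor $\gamma$. Agent $i$ owns parameters $\theta_i\in\mathbb R^{K_i}$, and its policy may depend on all of $\theta=(\theta_1,\dots,\theta_N)$. Its expected discounted reward is $u_i(\theta)$. We write $\nabla_i$ for the gradient in $\theta_i$, and $\|\cdot\|$ for Euclidean and operator norms.

**Definition 1 ([1, Def. 2])** *The game is a differentiable Markov potential game with potential $u$ if*
$$\nabla_iu_i(\theta)=\nabla_iu(\theta)\quad\text{for all }i\text{ and }\theta.\tag{1}$$

Our lower bounds use only the following games, with $K_i\le4$.

**Example 1 (Quadratic games)** Fix a symmetric block matrix $H$ with $\frac12I\preceq H\preceq\frac32I$ and a vector $v$ with $\|v\|\le1$. The states, including the initial one, are independent uniform signs. Agent $i$ takes an action $a_i=(a_i',a_i'')$ and in state $s$ receives
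$$r_i(s,a)=(1-\gamma)\big\langle a_i',\;sv_i-a_i''-\tfrac12H_{ii}a_i'\big\rangle.\tag{2}$$
This is a Markov potential game with potential reward $\sum_ir_i$. The networked policy is $a_i'=\theta_i$, $a_i''=\sum_{j\ne i}H_{ij}\theta_j$. It is deterministic, as in the experiments of [1]. Averaging (2) over the states shows that (1) holds with $u(\theta)=-\frac12\theta^\top H\theta$.

## 3. POLICY GRADIENT PLAY WITH LAGGED ESTIMATES

Agents communicate over a connected undirected graph with distance $d(i,j)$ and diameter $D$. Agent $i$ holds an estimate $\hat\theta^i_t$ of $\theta_t$, with $\hat\theta^i_{i,t}=\theta_{i,t}$ and $\hat\theta^i_0=\theta_0$. With one hop of communication per iteration, the updates of [1] are
$$\theta_{i,t+1}=\theta_{i,t}+\alpha_t\big(\nabla_iu(\hat\theta^i_t)+\xi_{i,t}\big),\tag{3}$$
$$\hat\theta^i_{j,t+1}=\sum_lw^i_{j,l}\,\hat\theta^l_{j,t},\qquad j\ne i.\tag{4}$$

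**Assumption 1** *The weights $W=(w^i_{j,l})$ are nonnegative, sum to one over $l$, and vanish unless $d(i,l)\le1$. For each $j$, the Markov chain that moves from $i$ to $l$ with probability $w^i_{j,l}$ reaches $j$ from every vertex.*

**Assumption 2** *Given the past, the stacked noise $\xi_t$ has mean zero and second moment at most $\sigma^2$.*

Both assumptions hold throughout. Assumption 2 grants the agents unbiased gradients at their own estimates. In Example 1 it holds exactly, with $\sigma=\|v\|$, when every agent acts on its own estimate. Indeed, the one-sample deterministic policy gradient [14] is $sv_i-(H\hat\theta^i_t)_i$. Thus $\xi_t=\zeta_tv$ for independent uniform signs $\zeta_t$.

The *lag* $\tau_{ij}$ is the time that the chain in Assumption 1 takes to reach $j$ from $i$. Define $N\times N$ matrices $P_k,R_k$ and the *mean lag* $h(W)$ by
$$P_k(i,j)=\mathbb P(\tau_{ij}=k),\quad R_k(i,j)=\mathbb P(\tau_{ij}\le k),\quad h(W)=\frac1{N^2}\sum_{i,j}\mathbb E\tau_{ij}.$$
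We set $\theta_t=\theta_0$ for $t<0$ and write $\Delta_t=\theta_{t+1}-\theta_t$. All proofs are in Section 7.

**Lemma 1** *The estimates satisfy*
$$\hat\theta^i_{j,t}=\sum_{k\ge0}P_k(i,j)\,\theta_{j,t-k}.\tag{5}$$
*If $\mathbb E\|\Delta_{j,t}\|\le G/(t+1)$ for all $t$, then*
$$\limsup_{t\to\infty}\;t\,\mathbb E\|\hat\theta^i_{j,t}-\theta_{j,t}\|\le G\,\mathbb E\tau_{ij},$$
*with equality for increments of length $G/(t+1)$ in a fixed direction.*

So the logarithm in [1, Lemma 3] can be dropped, and any further improvement of that lemma from bounded increments alone must shorten the lags. Separate weights for each $j$ are essential for this. If the weights do not depend on $j$, then $h(W)\ge(N-1)/2$, because one walk visits at most one new vertex per step.

We call $W$ a *relay* if all weights are zero or one. In the *shortest-path relay*, agent $i$ copies its estimate of $\theta_j$ from a neighbor closer to $j$. Then $\tau_{ij}=d(i,j)$, which is optimal for all pairs at once. The *tree relay* does the same inside one fixed breadth-first spanning tree.

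## 4. LIMITS OF NETWORKED POLICY GRADIENT PLAY IN MARKOV POTENTIAL GAMES

Positive step sizes are *regular* if $\alpha_t$ is nonincreasing and $(t+1)\alpha_t$ is nondecreasing. This covers $a/(t+b)^p$ for all $a>0$, $b\ge1$ and $p\in[0,1]$.

An instance is *standard* if $u$ is $\frac12$-strongly concave, $\nabla u$ is $\frac32$-Lipschitz, $\sigma\le1$, and $\theta_0$ is within distance one of the maximizer. We fix $\varepsilon\in(0,\frac14]$ and quantify the limit in [1, Theorem 1] as follows.

**Definition 2 (Settling time)** *$T(W)$ is the least $T$ for which some regular step sizes ensure $\mathbb E\|\nabla u(\theta_t)\|^2\le\varepsilon^2$ for all $t\ge T$ on all standard instances.*

The step sizes may be tuned to $N$ and $W$. Without lags, the settling time would be bounded independently of $N$. We begin with upper bounds, which hold on every graph.

**Lemma 2** *Let $\nabla u$ be $L$-Lipschitz and $f_0=\sup u-u(\theta_0)<\infty$. Put $\kappa=6D^{3/2}$ for the tree relay and $\kappa=D\sqrt N$ for the shortest-path relay. For a constant step $\alpha\le1/(2\kappa L)$ and $\nu=(L\alpha+\kappa^2L^2\alpha^2)\sigma^2$,*
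$$\frac1t\sum_{s<t}\mathbb E\|\nabla u(\theta_s)\|^2\le\frac{2f_0}{\alpha t}+\nu.\tag{6}$$
*If $u$ is also $\mu$-strongly concave, then*
$$\mathbb E\|\nabla u(\theta_t)\|^2\le2L(1-\alpha\mu)^tf_0+L\nu/\mu.\tag{7}$$
*In particular, $T(W)=O(\kappa)$.*

The tree avoids the factor $\sqrt N$ because the agents in a subtree receive the same view of everything outside it. For the remaining results we let $N\to\infty$ along the following networks.

**Assumption 3** *The graphs are $(q+1)$-regular for a fixed $q\ge2$. All adjacency eigenvalues other than the simple eigenvalue $q+1$ have modulus at most $2\sqrt q+o(1)$.*

A uniformly random regular graph satisfies this with probability tending to one [15]. Put $\ell=\log_qN$. Let $\circ$ denote the entrywise product, and define the Schur multiplier norm
$$\|X\|_{\mathrm S}=\max\{\|B\circ X\|:\ B\in\mathbb R^{N\times N},\ \|B\|\le1\}.$$

**Lemma 3** *Suppose Assumption 3 holds. For each $\beta\in(0,1)$ there is $c_0>0$ such that, for all large $N$, every $W$ with $h(W)\le(2-\beta)\ell$ has $\|R_t\|_{\mathrm S}>N^{c_0}$ for some $t\le2\ell$.*

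The proof follows the spread of information through stages of lengths about $\ell,\ell/2,\ell/4,\dots$. If the norms stay small, a typical parameter has reached at most about $N^{1-2^{-k}}$ agents after $k$ stages. The sum of the stage lengths explains the constant two in our main result.

**Theorem 1** *Suppose Assumption 3 holds.*

**a)** *For each $\beta\in(0,1)$ there is $c>0$ such that, for all large $N$ and all weights $W$,*
$$h(W)\le(2-\beta)\log_qN\quad\Longrightarrow\quad T(W)\ge N^c.$$

**b)** *The tree relay has $h(W)=(2+o(1))\log_qN$ and $T(W)=O(\log^{3/2}N)$.*

For optimal tracking we find the exact exponent.

**Theorem 2** *Suppose Assumption 3 holds. The shortest-path relay has $h(W)=(1+o(1))\log_qN$ and $T(W)=N^{1/2+o(1)}$.*

For relays, the obstruction does not need noise. Call a constant step $\alpha$ *unstable* if $\limsup_t\|\theta_t\|^{1/t}>1$ for some game of Example 1 with $v=0$ and some $\theta_0$.

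**Theorem 3** *Suppose Assumption 3 holds, and fix $\beta\in(0,1)$ and $\delta\in(0,\frac12)$. There is $c>0$ such that the following hold for all large $N$.*

**a)** *For every relay with $h(W)\le(2-\beta)\ell$ and all lags at most $\ell^2$, every $\alpha\in[N^{-c},1]$ is unstable.*

**b)** *For the shortest-path relay, every $\alpha\in[N^{-1/2+\delta},1]$ is unstable.*

## 5. AN EXPLICIT EXAMPLE

The instability can be checked by hand on a dense graph. Let $N\equiv1\pmod4$ be prime, and let $\chi$ be the Legendre symbol. The Paley graph joins $i$ and $j$ when $\chi(i-j)=1$, and it has diameter two. The matrix $S=[\chi(i-j)]$ has norm $\sqrt N$. Take $H=I-S/(2\sqrt N)$, $v=0$ and $\theta_0=\mathbf 1/\sqrt N$.

Under the shortest-path relay, $\theta_t=y_t\mathbf 1$, where
$$y_{t+1}=(1-\alpha)y_t+\alpha\frac{N-1}{4\sqrt N}\,(y_{t-1}-y_{t-2}).$$
The influences of neighbors and non-neighbors would cancel if they arrived together. They arrive one iteration apart, and the product of the three characteristic roots has modulus $\alpha(N-1)/(4\sqrt N)$. For $\alpha=1/51$ and $N>205^2$, the iterates therefore diverge. With the same step, the tree relay converges linearly for every $N$ by (7).

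**Remark 1** *The lower bounds concern the recursion (3)–(4), not all distributed algorithms. Agents that store past values could all evaluate their gradients at $\theta_{t-D}$ and avoid the polynomial loss. Irregular steps that pause for $D$ iterations would do the same. The bounds are worst-case over Assumption 2 and do not analyze the particular likelihood-ratio estimator of [1]. The hard games have bounded noise, but their gradients are not globally bounded.*

## 6. CONCLUSION

On near-Ramanujan networks with regular step sizes, the tracking and worst-case convergence guarantees of networked policy gradient play cannot be optimized together. Polylogarithmic settling time is possible at asymptotically twice the optimal mean lag, and at no smaller multiple. Our exponent $c$ in Theorem 1 is small. The exact exponent for mean lags strictly between $\log_qN$ and $2\log_qN$ remains open.

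## 7. APPENDIX

All $o(1)$ terms are uniform in $W$. We write $J$ for the all-ones matrix and $X^{\circ r}$ for an entrywise power, with $X^{\circ0}=J$.

### 7.1. Proof of Lemma 1

Equation (5) follows from (4) by induction on $t$, conditioning on the first move of the chain. It gives
$$\theta_{j,t}-\hat\theta^i_{j,t}=\sum_{k=1}^t\mathbb P(\tau_{ij}\ge k)\,\Delta_{j,t-k}.$$
The lag has geometric tails, and $t/(t-k+1)\le k$ for $1\le k\le t$. Both remaining claims follow by dominated convergence. ∎

### 7.2. Proof of Lemma 2

Let $e_t$ have blocks $\nabla_iu(\hat\theta^i_t)-\nabla_iu(\theta_t)$. Put $m=D$ for the shortest-path relay and $m=2D$ for the tree relay, so that $m\le\kappa$. We first show that
$$\|e_t\|^2\le\frac{\kappa^2L^2}{m}S_t,\qquad S_t:=\sum_{k=1}^m\|\Delta_{t-k}\|^2.\tag{8}$$
For shortest paths, $\|\hat\theta^i_t-\theta_t\|^2\le DS_t$, and summing over $i$ gives (8).

For the tree, let $o$ be the root and $p^-$ the parent of a vertex $p\ne o$. Extend the estimates to negative times by $\theta_0$. The vectors $\hat\theta^p_s$ and $\hat\theta^{p^-}_{s-1}$ agree outside the subtree of $p$. If $j$ lies $k$ levels below $p$, where $0\le k<D$, they differ in block $j$ by $\Delta_{j,s-k-1}+\Delta_{j,s-k-2}$. Each pair $(j,k)$ determines at most one $p$. Hence
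$$\sum_{p\ne o}\|\hat\theta^p_{t-r}-\hat\theta^{p^-}_{t-r-1}\|^2\le4S_t\qquad(0\le r<D).$$

For an agent with ancestors $i=p_0,p_1,\dots,p_n=o$, telescope $e_{i,t}$ through the points
$$\hat\theta^{p_0}_t,\ \hat\theta^{p_1}_{t-1},\ \dots,\ \hat\theta^o_{t-n},\ \theta_t.$$
Agents with the same $p_r\ne o$ use distinct blocks of one gradient difference. For each $r$, these terms stacked over the agents thus have norm at most $2L\sqrt{S_t}$. The last pair of points depends only on the depth $n\le D$, and $\|\hat\theta^o_{t-n}-\theta_t\|^2\le2DS_t$. The stacked last terms thus have norm at most $L\sqrt{2D(D+1)S_t}\le2LD\sqrt{S_t}$. In total $\|e_t\|\le4LD\sqrt{S_t}$, which proves (8).

Now put $f_t=\mathbb E[\sup u-u(\theta_t)]$, $G_t=\mathbb E\|\nabla u(\theta_t)\|^2$ and $b_t=\mathbb E\|\nabla u(\theta_t)+e_t\|^2$, with $b_t=0$ for $t<0$. Smoothness gives
$$f_{t+1}\le f_t-\frac\alpha2\big(G_t+b_t-\mathbb E\|e_t\|^2\big)+\frac{L\alpha^2}2(b_t+\sigma^2).$$
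Using (8), $\mathbb E\|\Delta_s\|^2\le\alpha^2(b_s+\sigma^2)$ and $\kappa L\alpha\le\frac12$, we obtain
$$f_{t+1}\le f_t-\frac\alpha2G_t-\frac\alpha4b_t+\frac\alpha{8m}\sum_{k=1}^mb_{t-k}+\frac{\alpha\nu}2.\tag{9}$$
Summing (9) proves (6).

In the strongly concave case, $2\mu f_t\le G_t\le2Lf_t$, and $\rho=1-\alpha\mu$ satisfies $\rho^m\ge\frac12$. Sum (9) over $t<T$ with weights $\rho^{T-1-t}$. Every $b_s$ has a nonpositive total coefficient, so $f_T\le\rho^Tf_0+\nu/(2\mu)$. This gives (7). On standard instances $f_0\le\frac34$, and the step $\alpha=\varepsilon^2/(20\kappa)$ yields $T(W)=O(\kappa)$. ∎

### 7.3. Walk counts and distances

The facts in this subsection are standard; compare [12]. Let $A_k$ count the nonbacktracking walks of length $k$, so that $A_0=I$ and $A_1=A$ is the adjacency matrix. The relations $A_2=A^2-(q+1)I$ and $A_{k+1}=AA_k-qA_{k-1}$ for $k\ge2$ give
$$A_k=q^{k/2}\,(U_k-q^{-1}U_{k-2})\big(A/(2\sqrt q)\big),\qquad k\ge1.$$
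Here $U_k$ is the Chebyshev polynomial of the second kind, and $U_{-1}=0$. It satisfies $|U_k(x)|\le(k+1)e^{k\omega}$ for $\omega\ge0$ and $|x|\le\cosh\omega$.

Put $Z_s=\sum_{k\le s}A_k$. Its $(i,j)$ entry is at least one if $d(i,j)\le s$, and is zero otherwise. Its common row sum $n_s$ lies in $[q^s,3q^s]$. By Assumption 3,
$$Z_s=\frac{n_s}NJ+E_s,\qquad\|E_s\|\le q^{s/2}N^{o(1)}\quad\text{uniformly for }s\le3\ell.\tag{10}$$

Each $j$ with $d(i,j)>s$ contributes an entry $-n_s/N$ to row $i$ of $E_s$. There are therefore at most $N^{2+o(1)}q^{-s}$ such $j$. Also, at most $3q^s$ vertices have $d(i,j)\le s$. It follows that $D\le3\ell$ for large $N$, and that, uniformly in $i$,
$$d(i,j)=(1+o(1))\ell\quad\text{for all but }o(N)\text{ vertices }j.\tag{11}$$
In particular, the mean distance from each vertex is $(1+o(1))\ell$.

### 7.4. Proof of Lemma 3

Choose an integer $m$ with $2^{1-m}\le\beta/4$. Then choose an integer $p$ with $3m/p\le\beta/4$ and $3/p<2^{-m}$. Put $\delta=1/p$ and $c_0=p^{-m-1}$. Suppose that $\|R_t\|_{\mathrm S}\le N^{c_0}$ for all $t\le2\ell$. Define
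$$s_k=\lfloor(2^{-k}-3\delta)\ell\rfloor,\qquad t_k=s_0+\dots+s_{k-1},\qquad t_0=0.$$
Then $(2-\beta/2)\ell-m\le t_m\le2\ell$.

We claim that for $0\le k\le m$, one can set at most $kN^{1-2\delta}$ columns of $R_{t_k}^{\circ p^k}$ to zero so that the resulting matrix $Y_k$ satisfies
$$\|Y_k\|\le N^{1-2^{-k}}.\tag{12}$$
This holds for $k=0$ because $R_0=I$.

Assume it holds for some $k<m$. Since $\|Y_k^\top\mathbf 1\|^2\le N\|Y_k\|^2$, at most $N^{1-2\delta}$ columns of $Y_k$ have sum greater than $N^{1-2^{-k}+\delta}$. Set these to zero as well and call the result $Y$. Let $X$ be $R_{t_{k+1}}^{\circ p^k}$ with the same columns set to zero as in $Y$.

The Markov property of the chain stopped at $j$ gives
$$R_{t_{k+1}}(i,j)\le\max_{l:\,d(i,l)\le s_k}R_{t_k}(l,j).$$
Together with (10) and the bound on the column sums, this yields the entrywise inequalities
$$0\le X\le Z_{s_k}Y\le3N^{-2\delta}J+E_{s_k}Y.$$
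Multiply entrywise by $X^{\circ r}$, where $0\le r<p$. The operator norm is monotone on entrywise nonnegative matrices. Hence, for large $N$,
$$\|X^{\circ(r+1)}\|\le N^{-\delta}\|X^{\circ r}\|+\|X^{\circ r}\|_{\mathrm S}\,\|E_{s_k}\|\,\|Y\|.\tag{13}$$

The norm $\|\cdot\|_{\mathrm S}$ is submultiplicative under $\circ$, and it does not increase when columns are set to zero. So $\|X^{\circ r}\|_{\mathrm S}\le N^{c_0p^m}=N^\delta$. Apply (13) $p$ times, starting from $\|J\|=N$:
$$\|X^{\circ p}\|\le1+pN^\delta\|E_{s_k}\|\,\|Y\|\le1+N^{1-2^{-k-1}-\delta/2+o(1)}.$$
Thus $Y_{k+1}=X^{\circ p}$ satisfies (12) for large $N$, and the claim follows.

By (12), the mean entry of $R_{t_m}^{\circ p^m}$ is at most $N^{-2^{-m}}+mN^{-2\delta}$. By Jensen's inequality, the mean entry of $R_{t_m}$ is $o(1)$. Therefore $h(W)\ge(1-o(1))t_m>(2-\beta)\ell$ for large $N$. ∎

### 7.5. Proof of Theorem 1

Use Example 1 with $H=I-\lambda C$, where $C$ is symmetric, $\|C\|\le\frac12$ and $\lambda\in[-1,1]$. For a block matrix $C$, let $C\circ X$ have blocks $X(i,j)C_{ij}$, and put $C_k=C\circ P_k$. By (5),
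$$\theta_{t+1}=(1-\alpha_t)\theta_t+\alpha_t\lambda\sum_kC_k\theta_{t-k}+\alpha_t\zeta_tv.\tag{14}$$
Let $\Phi_\lambda(t,s)$ be the impulse response of (14). It is zero for $t<s$, equals $I$ at $t=s$, and then follows (14) with $v=0$.

**Lemma 4** *Suppose $T(W)\le t_0$, and take regular step sizes attaining $T(W)$. Then $\alpha_t\le\frac12$ for $t\ge t_0$, and*
$$\underline\alpha:=\alpha_{2t_0}\ge\frac1{4t_0(1+\ln t_0)}.$$
*For all $C,\lambda$ as above and $t_0\le s\le t\le2t_0$,*
$$\|\partial_\lambda\Phi_\lambda(t,s)\|\le(t-s)^2/(2\underline\alpha).\tag{15}$$

*Proof.* The instance $H=I$, $v=0$, $\|\theta_0\|=1$ requires $\prod_{t<t_0}|1-\alpha_t|\le\frac14$. Hence $\sum_{t<t_0}\alpha_t\ge\frac34$. Regularity gives $\alpha_t\le3t_0\underline\alpha/(t+1)$ for $t<t_0$, and the bound on $\underline\alpha$ follows.

Next take $H=I-\lambda C$, $\theta_0=0$ and any unit vector $v$. For $t\ge t_0$, independence of the signs gives
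$$\sum_{s=1}^t\alpha_{s-1}^2\|\Phi_\lambda(t,s)v\|^2=\mathbb E\|\theta_t\|^2\le4\varepsilon^2\le\tfrac14.$$
The term $s=t$ shows that $\alpha_{t-1}\le\frac12$. In the stated range of $s$ and $t$, we also get $\|\Phi_\lambda(t,s)\|\le1/(2\underline\alpha)$ for every $\lambda\in[-1,1]$.

The matrix $\Phi_\lambda(t,s)$ is a polynomial in $\lambda$ of degree at most $t-s$. Markov's inequality [16] states that a real polynomial $f$ of degree at most $n$ satisfies $\max_{[-1,1]}|f'|\le n^2\max_{[-1,1]}|f|$. Applying it to $x^\top\Phi_\lambda(t,s)y$ for unit vectors $x,y$ proves (15). ∎

For part a), take $c_0$ from Lemma 3 and suppose $T(W)\le t_0:=\lceil N^{c_0/3}\rceil$. Let $\Psi=\partial_\lambda\Phi_\lambda|_{\lambda=0}$. Differentiating the recursion gives, for $t\ge s-1$,
$$Q(t,s):=\Psi(t+1,s)-(1-\alpha_t)\Psi(t,s)=\alpha_t\sum_kC_k\Phi_0(t-k,s).$$
The difference $\Phi_0(r,s)-(1-\alpha_s)\Phi_0(r,s+1)$ equals $I$ if $r=s$, and is zero otherwise. Therefore
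$$\alpha_{s+k}C_k=Q(s+k,s)-(1-\alpha_s)Q(s+k,s+1).$$
Take $s=t_0$ and $k\le2\ell$. The right side combines four values of $\Psi$ with coefficients of modulus at most one. So (15) gives $\|C_k\|\le2(k+1)^2/\underline\alpha^2$.

Given a real $N\times N$ matrix $B$ with $\|B\|\le1$, take
$$C=\frac12\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},$$
where agent $i$ owns coordinate $i$ in each half. We obtain $\|P_k\|_{\mathrm S}\le4(k+1)^2/\underline\alpha^2$. Summing over $k$ gives $\|R_t\|_{\mathrm S}\le N^{2c_0/3+o(1)}$ for all $t\le2\ell$. This contradicts Lemma 3, so a) holds with $c=c_0/3$.

For part b), Lemma 2 and $D\le3\ell$ bound the settling time. The tree relay has $\tau_{ij}\le d(i,o)+d(o,j)$, so $h(W)\le(2+o(1))\ell$ by Section 7.3. The matching lower bound on $h(W)$ follows from a). ∎

### 7.6. Proof of Theorem 2

The mean lag is given by Section 7.3, and the upper bound on $T(W)$ by Lemma 2.

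For the lower bound, fix $\delta\in(0,\frac12)$. Put $z=1+1/\ell$ and $n=\lfloor(1-\delta)\ell\rfloor$. The matrix $K(z)=\sum_kz^{-k}P_k=[z^{-d(i,j)}]$ is symmetric. By (10) and (11),
$$\frac1N\mathbf 1^\top\big(E_n\circ K(z)\big)\mathbf 1\ge n_n\Big(z^{-n}-\frac1{N^2}\sum_{i,j}z^{-d(i,j)}\Big)=n_n\big(e^{\delta-1}-e^{-1}+o(1)\big),$$
where $n_n\ge q^n$ is the row sum of $Z_n$. Take $C=E_n/(2\|E_n\|)$. Then there is a unit vector $x$ with
$$\big(C\circ K(z)\big)x=\Gamma x,\qquad\Gamma\ge N^{(1-\delta)/2-o(1)}.\tag{16}$$

Suppose that $T(W)\le t_0:=\lceil N^{1/2-\delta}\rceil$, and take the step sizes of Lemma 4. Put
$$t_1=t_0+\lceil\ell^3\rceil,\qquad\alpha=\alpha_{t_1},\qquad\lambda=\frac{z-1+\alpha}{\alpha\Gamma}.$$
Lemma 4 gives $0<\lambda\le N^{-\delta/2+o(1)}$. For $t_0\le s\le t_1$ we have $\|\Phi_0(t_1,s)\|\le1$, so integrating (15) gives
$$\|\Phi_\lambda(t_1,s)\|\le1+t_0N^{-\delta/2+o(1)}.\tag{17}$$

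Let $y_t=z^{t-t_1}x$ for $t\ge t_0$, and let $y_t=0$ for $t<t_0$. Define the residuals
$$\rho_{t+1}=y_{t+1}-(1-\alpha_t)y_t-\alpha_t\lambda\sum_kC_ky_{t-k}.$$
For $t_0+D\le t<t_1$, equation (16) gives $\rho_{t+1}=(z-1)(1-\alpha_t/\alpha)y_t$. Regularity gives $1\le\alpha_t/\alpha\le(t_1+1)/(t+1)$. Hence $\|\rho_{t+1}\|\le N^{o(1)}/t_0$.

For $t_0-1\le t<t_0+D$, use $\|C_k\|\le\|C\|_F\le\sqrt N$ to get
$$\|\rho_{t+1}\|\le\big(2+(D+1)\sqrt N\big)z^{t_0+D-t_1}=e^{-(1+o(1))\ell^2}\le1/t_0.$$

By linearity, $y_{t_1}=\sum_{s=t_0}^{t_1}\Phi_\lambda(t_1,s)\rho_s$. With (17), this gives
$$1=\|y_{t_1}\|\le N^{o(1)}\big(t_0^{-1}+N^{-\delta/2}\big),$$
which fails for large $N$. Since $\delta$ was arbitrary, $T(W)\ge N^{1/2-o(1)}$. ∎

### 7.7. Proof of Theorem 3

For a relay, put $K(z)=[z^{-\tau_{ij}}]$ and
$$M_C(z)=(z-1+\alpha)I-\alpha\,C\circ K(z).$$
Suppose $\alpha$ is not unstable, and let $H=I-C$ with $C$ real symmetric and $\|C\|\le\frac12$. The increments satisfy $\Delta_{t+1}=(1-\alpha)\Delta_t+\alpha\sum_kC_k\Delta_{t-k}$ for $t\ge0$, and they vanish for $t<0$. For $|z|>1$, the series $\sum_{t\ge0}\Delta_tz^{-t}$ converges, and $M_C(z)$ maps it to $z\Delta_0$. The vector $\Delta_0=-\alpha H\theta_0$ is arbitrary. Hence
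$$M_C(z)\text{ is invertible for all such }C\text{ and all }|z|>1.\tag{18}$$

For part b), take $C,z,\Gamma,x$ from (16) and put $\lambda=(z-1+\alpha)/(\alpha\Gamma)$. Then $0<\lambda\le1$ for large $N$, and $M_{\lambda C}(z)x=0$. This contradicts (18).

For part a), put $m=\lceil\ell^2\rceil$ and write $\varrho$ for the spectral radius. Let $F(C)$ be the companion matrix that advances $(\theta_t,\dots,\theta_{t-m})$ by one iteration. It is affine in $C$, and its nonzero eigenvalues are the nonzero roots of $\det M_C$. By (18), $\varrho(F(C))\le1$ for real symmetric $C$ with $\|C\|\le\frac12$.

*Complex couplings.* Let $C=C^\top$ be complex with $\|C\|\le1/(4m)$. The polynomial
$$f(\lambda)=\operatorname{tr}\big[F(\operatorname{Re}C+\lambda m\operatorname{Im}C)^p\big]$$
has degree at most $p$. On $[-1,1]$ it is bounded by the dimension of $F$. Bernstein's growth inequality [16] states that any polynomial of degree at most $p$ satisfies
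$$|f(\mathrm iy)|\le\big(y+\sqrt{1+y^2}\big)^p\max_{[-1,1]}|f|\qquad(y>0).$$
Take $y=1/m$ and use $\limsup_p|\operatorname{tr}F^p|^{1/p}=\varrho(F)$. This gives $\varrho(F(C))\le e^{1/m}$.

Fix $z$ with $|z|=e^{2/m}$. Then $(z-1+\alpha)/\alpha$ is not an eigenvalue of $C\circ K(z)$, and it has modulus at most $3/\alpha$ for large $N$. We may multiply $C$ by any complex scalar of modulus at most one. It follows that every complex symmetric $C$ satisfies
$$\varrho\big(C\circ K(z)\big)\le12m\|C\|/\alpha.\tag{19}$$

*Nonsymmetric couplings.* The matrix $\Pi=\frac12\left(\begin{smallmatrix}1&-\mathrm i\\\mathrm i&1\end{smallmatrix}\right)$ is an orthogonal projection with $\Pi^\top=I-\Pi$. For any complex block matrix $V$, the matrix $C=V\otimes\Pi+V^\top\otimes\Pi^\top$ is symmetric and has norm $\|V\|$. Moreover, $C\circ K(z)$ has $V\circ K(z)$ as a direct summand. So (19) also holds for $V$.

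*Closing the loop.* Let $B$ be real with $\|B\|\le1$, and let $x,y\in\mathbb C^N$ be unit vectors. Put $B'(j,i)=y_j\bar x_iz^{\tau_{ji}}$. Then $\|B'\|\le\|B'\|_F\le e^2$ and $B'\circ K(z)=yx^*$. Take $V=\left(\begin{smallmatrix}0&B\\B'&0\end{smallmatrix}\right)$, where agent $i$ owns coordinate $i$ in each half. The square of $V\circ K(z)$ has the eigenvalue $x^*(B\circ K(z))y$. By (19),
$$\|B\circ K(z)\|\le(12e^2m/\alpha)^2.$$
Averaging $z^k\,B\circ K(z)$ over the circle $|z|=e^{2/m}$ gives $\|P_k\|_{\mathrm S}\le e^2(12e^2m/\alpha)^2$ for $k\le m$. If $\alpha\ge N^{-c_0/3}$, then $\|R_t\|_{\mathrm S}\le N^{2c_0/3+o(1)}$ for all $t\le2\ell$. This contradicts Lemma 3. ∎
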